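\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\op}{{\rm op}}
\newcommand{\RS}{{\rm RS}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\begin{document}
\sloppy

\title{Exact Error and Optimal Measurement Matrices for Blind Calibration at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which measurement matrix is the easiest to calibrate from unknown Gauss-Bernoulli signals. The dimensions grow proportionally, and then the matrix uncertainty and the measurement noise tend to zero at a fixed ratio. For every bounded matrix that allows stable compressed sensing, we compute the Bayes-optimal errors to first order, on both sides of the counting bound. We reach them in polynomial time from the output of any noise-stable decoder for single signals. The matrix error predicted by Krzakala, M\'ezard and Zdeborov\'a for the Gaussian ensemble turns out to be the minimum over all these matrices. We characterize the minimizers: random tight frames are among them, and Gaussian matrices are not. In the Gaussian model we also prove a finite-size error floor, of the order seen in their simulations, that holds for every algorithm.
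\end{abstract}

\section{Introduction}
A sensing device is built to implement a chosen matrix, and it implements a slightly different one. Blind calibration is the task of learning the difference from measurements of signals that are themselves unknown. Krzakala, M\'ezard and Zdeborov\'a \cite{KMZ} predicted the optimal error when the matrix is Gaussian. The choice of the matrix, however, belongs to the designer. Here we determine how the low-noise error depends on that choice.

Fix $0<\rho<\alpha<1$ and $\pi>0$, and set $M=\lfloor\alpha N\rfloor$, $P=\lfloor\pi N\rfloor$. The signals $x_l$ are the columns of an $N\times P$ matrix $X$ with iid entries of law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. Given a known $M\times N$ {\it nominal matrix} $A$, we observe
\begin{equation}
Y=(A+U/\sqrt N)X+\sqrt\Delta\,Z. \label{model}
\end{equation}
The entries of $U$ are iid $\mathcal N(0,\eta)$, those of $Z$ are iid $\mathcal N(0,1)$, and $U,X,Z$ are independent. Let $D$ and $E$ be the minimal mean-squared errors (MMSE) per entry on $U$ and on $X$. Equations outnumber unknowns above the counting bound $\pi^*=\alpha/(\alpha-\rho)$.

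In the {\it Gaussian model} of \cite{KMZ} one observes $F^0X/\sqrt N+\sqrt\Delta Z$ and $F'=(F^0+\sqrt\eta W)/\sqrt{1+\eta}$, where $F^0$ and $W$ are standard Gaussian. We write $D_{\rm G},E_{\rm G}$ for the MMSE on $F^0$ and $X$. Multiplying the measurements by $\sqrt{1+\eta}$ gives (\ref{model}) with $A=F'/\sqrt N$, and multiplies $\Delta$ and $D_{\rm G}$ by $1+\eta$.

We consider the matrices that do their job once calibrated. A sequence $A$ is {\it stable} if there are constants $K$ and $\rho_1>\rho$ such that, for large $N$, $\|A\|_\op\le K$ and a signal $x$ satisfies with probability $1-o(1/N)$
\begin{equation}
\|x'-x\|\le K\|A(x'-x)\|\quad\text{whenever }\|x'\|_0\le\rho_1N. \label{stable}
\end{equation}
For all $\alpha>\rho$, Gaussian matrices are almost surely stable (Sec.~\ref{sec:gauss}). So are {\it random tight frames}, that is, $(AA^T)^{-1/2}A$ with $A$ Gaussian. How small can $D$ be among stable matrices, and which ones achieve it?

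Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\tr=\Tr/M$, and ``whp'' means with probability $1-o(1)$. The symbols $O_P,o_P$ denote bounds in probability. Constants $c,C>0$ may depend on $\alpha,\rho,\pi,K,\rho_1$, and on the ratio $\Delta/\eta$ where it is held fixed. The limit $N\to\infty$ is always taken first.

\subsection{Related works}
The replica prediction was obtained in \cite{KMZ,SK} and developed in \cite{KKMSZ}. It was later argued that this computation neglects relevant correlations, and the argument was tested on Gaussian factors \cite{MKMZ}. For a symmetric model with non-Gaussian factors, \cite{BCKO} conjectures that the same type of mean-field theory becomes exact in the phase where the factors can be estimated. We do not treat that model, but we prove that the corresponding statement fails for blind calibration.

For a known matrix, the low-noise error is studied in \cite{WV}. A single signal measured with an uncertain matrix is considered in \cite{ZLG,TCG,KMZ2}. Minimax results for dictionaries include lower bounds up to constants \cite{JEG} and sharp rates in fixed dimension \cite{Peng}. None of these works gives the exact calibration error from a linear number of signals.

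The closest precedent for our design theorem is \cite{KPCL}. It shows that tight fusion frames are optimal for the linear estimation of one vector from noisy projections on {\it known} subspaces. Row-orthogonal matrices are also predicted to improve on Gaussian ones in noisy compressed sensing \cite{VKC}. We are not aware of a design result for blind calibration. Our tools are classical and are credited where they are used.

\subsection{Main results}
We prove three theorems. The first gives the error for an arbitrary stable matrix, with an $M\times M$ matrix as order parameter. Let $S$ be the support of a signal and $A_S$ the corresponding columns. Let $\Pi_S$ be the orthogonal projector on the complement of their span, and put $T_S(\Sigma)=(\Pi_S\Sigma\Pi_S)^+$, a pseudo-inverse. Define $\cD$, $D_A$ and $E_A$ by
\begin{align}
\cD^{-1}&=\eta^{-1}I+\pi\rho\,\EE_S T_S(\Delta I+\rho\cD), \label{matrixeq}\\
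D_A&=\tr\cD,\nonumber\\
E_A&=\tfrac1N\,\EE_S\Tr\big[A_S^T(\Delta I+\rho\cD)^{-1}A_S\big]^{-1}.\nonumber
\end{align}
In the last average, the rare $S$ with $\sigma_{\min}(A_S)<1/K$ count as zero. Both $D_A$ and $E_A$ are homogeneous of degree one in $(\eta,\Delta)$.

\begin{theorem}\label{th1}
Let $A$ be stable, fix $z>0$ and set $\Delta=z\eta$. Eq.~(\ref{matrixeq}) has a unique positive definite solution, and as $\eta\to0$,
\[
\limsup_{N\to\infty}\big(|D-D_A|+|E-E_A|\big)=O(\eta^{15/14}).
\]
Take any decoder that recovers a single signal with squared error $O(\eta N)$ whp. From its outputs one can compute in polynomial time an estimator whose errors obey the same bound.
\end{theorem}

The second theorem answers the design question. At low noise, the small-error solution of the replica equations of \cite{KMZ} is the positive root of
\begin{equation}
\frac1{D_\RS}=\frac1\eta+\frac{\pi}{\pi^*}\,\frac{\rho}{\Delta+\rho D_\RS}. \label{rs}
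\end{equation}
We measure the anisotropy of $A$ by
\[
\chi_A=\tr\big(\EE_S\Pi_S-I/\pi^*\big)^2 .
\]

\begin{theorem}\label{th2}
For stable $A$, fixed $z>0$ and $\Delta=z\eta$,
\begin{equation}
c\,\eta\chi_A-o(1)\le D_A-D_\RS\le C\eta\chi_A+o(1) \label{design}
\end{equation}
as $N\to\infty$. For random tight frames, $\chi_A\to0$ in probability. For Gaussian matrices, $D_A$ converges in probability to a value $D_*>D_\RS$.
\end{theorem}

The replica value is therefore the best first-order error that a stable matrix can achieve. It is achieved exactly when $\chi_A\to0$, a condition that involves neither $\pi$ nor $z$.

The last theorem concerns the Gaussian model. Let $\nu$ be the limiting spectral law of $AA^T$, here the Marchenko-Pastur law of mean one on $[a_-,a_+]$, $a_\pm=(1\pm\sqrt\alpha)^2$. Define $\tau>0$ and $d(a)>0$ by
\begin{gather}
\frac1{d(a)}=\frac1\eta+\frac{\pi\rho}{\Delta+\rho d(a)+\tau a}, \label{deq}\\
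\int\frac{\tau a\;\nu({\rm d}a)}{\Delta+\rho d(a)+\tau a}=\frac\rho\alpha, \label{taueq}
\end{gather}
and set $D_*=\int d(a)\,\nu({\rm d}a)$ and $E_*=(1-\rho)\tau$.

\begin{theorem}\label{th3}
(i) As $\eta,\Delta\to0^+$, at any relative speed,
\[
\limsup_{N\to\infty}\big(|D_{\rm G}-D_*|+|E_{\rm G}-E_*|\big)=o(\eta+\Delta).
\]
(ii) Let $\pi>\pi^*$ and $r=\rho\pi/(\pi-1)$. As $\Delta/\eta\to0$,
\begin{align}
\frac{D_*}\Delta&\to\frac{\pi^*}{\rho(\pi-\pi^*)}\left[1+\frac{r^2}{\alpha(1-r)}\right], \label{closedD}\\
\frac{E_*}\Delta&\to\frac r{\alpha-r}\left[\frac{1-\rho}{1-r}\right]. \label{closedE}
\end{align}
For every fixed $\eta>0$, these values are lower bounds on $\liminf_{\Delta\to0}\liminf_N$ of $D_{\rm G}/\Delta$ and $E_{\rm G}/\Delta$.

(iii) For all sizes, all $\eta>0$ and all $\Delta\ge0$,
\[
D_{\rm G}\ge\frac{1-1/M}{\frac M\eta+2M+2\rho P},\quad
E_{\rm G}\ge\frac{\rho-3/P}{\frac M\eta+2M+2\rho P}.
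\]
\end{theorem}

The replica prediction is (\ref{closedD},\ref{closedE}) without the square brackets. For $\alpha=0.5$, $\rho=0.2$, as in \cite{KMZ}, and $\pi=2$, the brackets equal $23/15$ and $4/3$. As $\pi\downarrow\pi^*$ the first one tends to $1/(1-\alpha)$.

\section{Asymptotic analysis with the cavity method}

\subsection{The potential for a general matrix}
By homogeneity we take $\Delta=1$, $\eta=1/z$ in this subsection. Given finitely many supports $S_j$ with weights $p_j\ge0$, define on positive definite matrices the potential
\[
\Phi(g)=z\Tr g-\log\det g+\sum_jp_j\log\det(I+\rho\Pi_{S_j}g\Pi_{S_j}).
\]
Its gradient is
\[
\cR(g)=zI-g^{-1}+\rho\sum_jp_jT_{S_j}(I+\rho g).
\]

\begin{lemma}\label{convex}
$\cR$ has a unique zero. If $g_0$ and $g_1$ have their spectra in $[c,C]$, then
$\|g_0-g_1\|\le C'(\|\cR(g_0)\|+\|\cR(g_1)\|)$,
where $C'$ depends only on $z,c,C$.
\end{lemma}
\begin{IEEEproof}
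$\Phi$ diverges at the boundary of the cone and at infinity, so it has a minimum. We then use geodesic convexity, as in \cite{Wiesel}. Put $\Lambda=\log(g_0^{-1/2}g_1g_0^{-1/2})$ and $g_s=g_0^{1/2}e^{s\Lambda}g_0^{1/2}$ for $s\in[0,1]$.

The function $\log\det g_s$ is affine. By the Cauchy-Binet formula, each $\det(I+\rho\Pi g_s\Pi)$ is a sum of exponentials in $s$ with nonnegative coefficients, so its logarithm is convex. Finally $(\Tr g_s)''=\Tr(g_0\Lambda^2e^{s\Lambda})\ge c'\|\Lambda\|^2$. Hence
\[
c'z\|\Lambda\|^2\le\Tr[\cR(g_1)\dot g_1]-\Tr[\cR(g_0)\dot g_0].
\]
Since $\|\dot g_s\|\le C''\|\Lambda\|$, the inequality follows, and with it uniqueness.
\end{IEEEproof}

Eq.~(\ref{matrixeq}) reads $\cR(\cD)=0$ for the weights $p_j=\pi\,\mathbb P(S=S_j)$. On matrices $\Sigma\succeq I$, the map $T_S$ satisfies $0\preceq T_S\preceq I$ and is $1$-Lipschitz in Frobenius norm. In particular the spectrum of $\cD$ lies in $[1/(z+\pi\rho),1/z]$, and so does $D_\RS$.

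We can now prove (\ref{design}). Introduce the function
\[
n(d)=\Big(\frac1d-\frac1\eta\Big)\frac{\Delta+\rho d}\rho .
\]
It is decreasing, $n''(d)=2\Delta/(\rho d^3)>0$, and $n(D_\RS)=\pi/\pi^*$. Multiply (\ref{matrixeq}) by $I+\rho\cD$ and take the trace. Because $\Tr[T_S(\Sigma)\Sigma]=\Tr\Pi_S$, which equals $M-|S|$ whp, we obtain
\begin{equation}
\tr n(\cD)=\pi\tr\EE_S\Pi_S=n(D_\RS)+o(1). \label{sumrule}
\end{equation}
This sum rule holds for every stable matrix. Taylor's formula at $D_\RS$, applied to each eigenvalue, shows that $D_A-D_\RS$ lies between two positive multiples of $\tr(\cD-D_\RS I)^2$, up to $o(1)$. By Lemma~\ref{convex} and the Lipschitz property of $\cR$, this trace lies between two positive multiples of $\tr\cR(D_\RS I)^2$. Now
\[
\cR(D_\RS I)=\frac{\pi\rho}{1+\rho D_\RS}\big(\EE_S\Pi_S-I/\pi^*\big),
\]
and (\ref{design}) follows.

Let us also check that (\ref{rs}) is the prediction of \cite{KMZ}. Let $m(\sigma^2)$ be the MMSE of one signal entry in Gaussian noise of variance $\sigma^2$. With $V=\Delta+E+D(\rho-E)$, the replica equations are
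\[
\frac1D=\frac{1+\eta}\eta+\frac{\pi(\rho-E)}V,\qquad E=m\Big(\frac V{\alpha(1-D)}\Big).
\]
Since $m(\sigma^2)\sim\rho\sigma^2$ at small $\sigma$ \cite{WVdim}, any solution with $E\to0$ as $\eta,\Delta\to0$ has $E\sim\rho V/\alpha$ and $V\sim\pi^*(\Delta+\rho D)$. This gives (\ref{rs}).

\subsection{The linearized problem}
Write $\xi=X/\sqrt N$, with columns $\xi_l$. Let $S_l$ be the support of $x_l$ and $\cS$ that of $X$. For $u\in\mathbb R^{M\times N}$ and $w$ supported on $\cS$, set
\[
J(u,w)=u\xi+Aw,\qquad \cQ(u,w)=\frac{\|J(u,w)\|^2}\Delta+\frac{\|u\|^2}\eta .
\]
We identify $\cQ$ with its matrix.

Let $\Omega$ be the event that $\|\xi\|_\op\le C_0$ and that every signal satisfies (\ref{stable}), $\|x_l\|^2\le N$ and $|S_l|\le(\rho+\rho_1)N/2$. For a suitable constant $C_0$ it holds whp. On $\Omega$, eq.~(\ref{stable}) gives $\sigma_{\min}(A_{S'})\ge1/K$ for every $S'\supseteq S_l$ of size at most $\rho_1N$. It follows that
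\begin{equation}
\|u\|^2\le\eta\,\cQ(u,w),\quad\|w\|^2\le C(\eta+\Delta)\cQ(u,w), \label{coercive}
\end{equation}
with $C$ independent of $\eta$ and $\Delta$.

\begin{lemma}\label{cavity}
For stable $A$ and fixed $\eta,\Delta>0$, up to terms $o_P(1)$,
\begin{gather*}
\frac{\Tr[\cQ^{-1}]_{uu}}{MN}=D_A,\qquad\frac{\Tr[\cQ^{-1}]_{ww}}{NP}=E_A,\\
\frac{\Tr J\cQ^{-1}J^T}{MP}=\mathcal E_A:=\Delta\Big[\frac\rho\alpha+\frac{1-D_A/\eta}\pi\Big].
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Take again $\Delta=1$, $\eta=1/z$, and define $L_l$ by $L_l^Tu=u\xi_l$. Minimizing $\cQ$ over $w$ shows that $[\cQ^{-1}]_{uu}=H^{-1}$, where
\[
H=zI+\sum_lL_l\Pi_{S_l}L_l^T .
\]
Let $H_l$ be $H$ without the term $l$, and $\Sigma_l=L_l^TH_l^{-1}L_l$. Minimizing over everything but the column $w_l$ shows that its block in $\cQ^{-1}$ is
\begin{equation}
\big[A_{S_l}^T(I+\Sigma_l)^{-1}A_{S_l}\big]^{-1}. \label{block}
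\end{equation}

Define the partial trace $G_{\mu\mu'}=\frac1N\sum_i(H^{-1})_{\mu i,\mu'i}$, and define $G_l$ from $H_l$ in the same way. The vector $\xi_l$ is independent of $H_l$. Its entries are iid and centered, with variance $\rho/N$ and fourth moment $3\rho/N^2$. Summing the variances of the quadratic forms $(\Sigma_l)_{\mu\mu'}$ gives
\[
\EE\|\Sigma_l-\rho G_l\|^2\le CN^{-2}\,\EE\|H_l^{-1}\|^2\le C.
\]
Next, $H_l^{-1}-H^{-1}$ is positive semidefinite, with rank at most $M$ and norm at most $1/z$. So $G_l-G$ is positive semidefinite with bounded trace, and $\EE\|\Sigma_l-\rho G\|^2\le C$.

Woodbury's identity gives $\Pi_{S_l}L_l^TH^{-1}L_l=T_{S_l}(I+\Sigma_l)\,\Sigma_l$. The partial trace of $HH^{-1}=I$ therefore reads
\[
zG+\frac1N\sum_lT_{S_l}(I+\Sigma_l)\,\Sigma_l=I.
\]
Let $\hat\cR$ be the gradient for the supports $S_l$ with weights $1/N$. Replacing each $\Sigma_l$ by $\rho G$ gives $\|\hat\cR(G)G\|=O_P(1)$. On $\Omega$ the spectrum of $G$ lies in $[1/(z+C_0^2),1/z]$, so $\|\hat\cR(G)\|=O_P(1)$. Independence of the supports gives $\EE\|\hat\cR(\cD)\|^2\le C$. By Lemma~\ref{convex}, $\|G-\cD\|=O_P(1)$, which proves the first formula.

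On $\Omega$ we have $\Sigma_l\preceq I/z$, and (\ref{block}) is a Lipschitz function of $\Sigma_l$. Replacing $\Sigma_l$ by $\rho\cD$ changes its trace by at most $C\sqrt N\|\Sigma_l-\rho\cD\|$. The law of large numbers then gives the second formula. The third follows from $J^TJ/\Delta=\cQ-{\rm diag}(I/\eta,0)$, since $\cQ$ has dimension $MN+|\cS|$.
\end{IEEEproof}

\subsection{A lower bound for the bilinear problem}
Let $\Psi=(A+U/\sqrt N)X$ be the noiseless measurements. We reveal enough about $X$ to make the problem almost linear, but too little to change its error.

\begin{lemma}\label{lower}
Let $A$ be stable and $0<t\le1/2$. Suppose that the decoder also receives $\cS$, and observes the nonzero entries of $X$ through a Gaussian channel of signal-to-noise ratio $(1-t)/t$. Up to $o(1)$, its errors per entry on $U$, $X$ and $\Psi$ are at least $D_A$, $E_A$ and $\mathcal E_A$ divided by $1+\kappa$, where
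\[
\kappa=C(\eta+\Delta)\Big(\frac{t+\eta}\Delta+\frac1t\Big)
\]
and $C$ does not depend on $\eta,\Delta,t$.
\end{lemma}
\begin{IEEEproof}
We may write $X=\sqrt{1-t}\,X'+V$. Here $X'$ is revealed and has the law of $X$, and given $X'$ the entries of $V$ on $\cS$ are iid $\mathcal N(0,t)$. Define $J,\cQ,\Omega$ from $X'$, and condition on $X'$ in $\Omega$. In terms of $\theta=(U',V)$, with $U'=\sqrt{1-t}\,U$,
\[
\Psi=\sqrt{1-t}\,AX'+J\theta+U'V/\sqrt{(1-t)N}.
\]
The derivative of the last term has mean zero. The score $\zeta=\nabla_\theta\log p(\theta,Y)$ thus has covariance
\begin{multline*}
\mathcal I(u,w)=\frac{\|u\|^2}{(1-t)\eta}+\frac{\|w\|^2}t+\frac{\|J(u,w)\|^2}\Delta\\
+\frac{\EE\|uV+U'w\|^2}{(1-t)N\Delta}.
\end{multline*}
The last term is at most $(2\pi t\|u\|^2+\eta\|w\|^2)/\Delta$. By (\ref{coercive}), $\mathcal I\preceq(1+\kappa)\cQ$.

For a polynomial map $f(\theta)$ and a square-integrable estimator $\hat f(Y)$, integration by parts gives $\EE[(\hat f-f)\zeta^T]=\EE\nabla f$. This yields the van Trees inequality \cite{GL},
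\[
\EE\|\hat f-f\|^2\ge\Tr\big[(\EE\nabla f)\,\mathcal I^{-1}(\EE\nabla f)^T\big].
\]
Apply it to $U'$, $V$ and $\Psi$, and average over $X'$ using Lemma~\ref{cavity}. The error on $U$ is at least the error on $U'$.
\end{IEEEproof}

For $\Delta=z\eta$ and $t=\sqrt\eta$ we get $\kappa=O(\sqrt\eta)$. This proves the lower bounds in Theorem~\ref{th1}.

\subsection{Gaussian matrices and tight frames}\label{sec:gauss}
We first check stability. Take $\rho<\rho_1<\alpha$. Given $x$ and the support of $x'$, the vector $x'-x$ lies in a fixed subspace of dimension $k=\lfloor\rho_1N\rfloor+1$. On this subspace a Gaussian $A$ has $\sigma_{\min}<1/K$ with probability at most \cite[Prop.~A.3]{HMT}
\[
\Big(\frac{e\sqrt{MN}}{(M-k+1)K}\Big)^{M-k+1}.
\]
For large $K$, the sum over at most $2^N$ supports is below $e^{-N}$. Markov's inequality and the Borel-Cantelli lemma give almost sure stability. The spectrum of $AA^T$ is almost surely eventually in a fixed compact subset of $(0,\infty)$, so random tight frames are stable too.

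Both ensembles are invariant under rotations on the right, and we treat them together, with $\nu=\delta_1$ for tight frames. Eq.~(\ref{deq}) is equivalent to
\begin{equation}
\Delta+\tau a=\rho d\,\Big(\frac\pi{1-d/\eta}-1\Big),\qquad0<d<\eta. \label{inverse}
\end{equation}
Hence $d(a)$ is unique and increases strictly with $\tau a$, while $d(a)/a$ decreases with $a$. The integrand of (\ref{taueq}) equals $1-n(d(a))/\pi$, which increases from $0$ to $1$ with $\tau$. So $\tau$ exists and is unique.

\begin{lemma}\label{invariant}
In both ensembles, $D_A\to\int d\,{\rm d}\nu$ and $E_A\to(1-\rho)\tau$ in probability.
\end{lemma}
\begin{IEEEproof}
We restrict to the rotation-invariant event that the spectrum of $AA^T$ lies in the compact set above. Put $\Sigma=\Delta I+\rho\,d(AA^T)$ and $B=\Sigma^{-1/2}A$, with columns $b_i$. Let $Q_S$ be the projector on the complement of the span of $B_S$, so that $T_S(\Sigma)=\Sigma^{-1/2}Q_S\Sigma^{-1/2}$. We compute $\bar Q=\EE_SQ_S$; a formula of the same shape is known for random sketches \cite{DLLM}.

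Set $q_i=Q_{S\setminus i}b_i$ and $\gamma_i=\|q_i\|^2$. When $B_S$ has full rank, the vectors $q_i/\gamma_i$, $i\in S$, form the basis dual to its columns. Thus
\begin{equation}
I-Q_S=\sum_{i\in S}\frac{q_ib_i^T}{\gamma_i},\qquad\Tr(B_S^TB_S)^{-1}=\sum_{i\in S}\frac1{\gamma_i}. \label{dual}
\end{equation}
A rotation of the columns outside $S\setminus i$ preserves the law of $B$. This represents $\gamma_i$ as a bounded quadratic form in a uniform unit vector, with mean $\Tr(Q_{S\setminus i}BB^T)/(N-|S\setminus i|)$ and vanishing variance. The trace changes by at most $\|B\|_\op^2$ when one index enters or leaves $S$. By the Efron-Stein inequality, $\EE(\gamma_i-\gamma)^2\to0$, where
\[
\gamma=\frac{\Tr(\bar QBB^T)}{(1-\rho)N}\ge c .
\]

When $\sigma_{\min}(A_S)\ge1/K$ we also have $\gamma_i\ge c$ for $i\in S$. Replacing $\gamma_i$ by $\gamma$ in the first identity of (\ref{dual}) then causes a squared error at most $C\sum_i(\gamma_i-\gamma)^2$. The other supports have probability $o(1)$ and cause an error $O(\sqrt N)$.

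Now $q_i$ does not depend on whether $i\in S$. So $\EE_S[1_{i\in S}\,q_i]=\rho\,\EE_Sq_i$ and $\bar Qb_i=(1-\rho)\EE_Sq_i$. With $\tau'=\rho/((1-\rho)\gamma)$ we obtain, up to Frobenius errors $o_P(\sqrt N)$,
\[
I-\bar Q=\tau'\bar QBB^T,\qquad\bar Q=(I+\tau'BB^T)^{-1}.
\]
Since $\tr\bar Q\to1-\rho/\alpha$, comparison with (\ref{taueq}) forces $\tau'\to\tau$. Therefore $\EE_ST_S(\Sigma)=(\Sigma+\tau AA^T)^{-1}$ up to $o_P(\sqrt N)$. By (\ref{deq}), the matrix $d(AA^T)$ solves (\ref{matrixeq}) to the same accuracy, and Lemma~\ref{convex} gives
\[
\|\cD-d(AA^T)\|=o_P(\sqrt N).
\]
This proves the first limit. It also lets us replace $\Delta I+\rho\cD$ by $\Sigma$ in $E_A$. The second identity of (\ref{dual}) then gives $E_A=\rho/\gamma+o_P(1)\to(1-\rho)\tau$.
\end{IEEEproof}

Eq.~(\ref{taueq}) says that $\int n(d(a))\,\nu({\rm d}a)=n(D_\RS)$. For tight frames this gives $d(1)=D_\RS$, hence $\chi_A\to0$ by (\ref{design}). For Gaussian matrices $d$ is not constant and $n$ is strictly convex and decreasing, hence $D_*>D_\RS$. This completes the proof of Theorem~\ref{th2}.

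The reason for the gap is that $d(a)$ increases with $a$. The unknown signals preferentially occupy the strong singular directions of $A$, and leave fewer equations there for calibration. A scalar order parameter cannot describe this.

We next derive the closed forms for Gaussian $A$. Multiply (\ref{deq}) by $d(a)$, integrate, and use (\ref{taueq}):
\begin{equation}
\frac{D_*}\eta-\Big(1-\frac\pi{\pi^*}\Big)=\int\frac{\pi\Delta\;\nu({\rm d}a)}{\Delta+\rho d(a)+\tau a}\le\frac{C\Delta}{D_*}. \label{count}
\end{equation}
The inequality uses $(a_-/a_+)D_*\le d(a)\le(a_+/a_-)D_*$, which follows from the monotonicity of $d(a)$ and $d(a)/a$. Eq.~(\ref{taueq}) then also gives $\tau\le C(\Delta+D_*)$. These constants do not depend on $\eta$ or $\Delta$.

For $\pi>\pi^*$, eq.~(\ref{count}) shows that $d/\Delta$ and $\tau/\Delta$ are bounded. As $\Delta/\eta\to0$, eq.~(\ref{inverse}) becomes $d(a)=(\Delta+\tau a)/(\rho(\pi-1))$. By (\ref{taueq}), any limit point $b$ of $\tau/\Delta$ satisfies
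\[
\mu:=\int\frac{\nu({\rm d}a)}{1+ba}=1-\frac r\alpha .
\]
The Marchenko-Pastur equation $1/\mu=1+b/(1+\alpha b\mu)$ gives $b=r/((\alpha-r)(1-r))$. Then $D_*/\Delta\to(1+b)/(\rho(\pi-1))$ and $E_*/\Delta\to(1-\rho)b$, which are (\ref{closedD}) and (\ref{closedE}).

\section{Calibration algorithm}
In this section $\Delta=z\eta$, with $z$ fixed and $\eta$ small.

\subsection{From compressed sensing to one linear solve}
The algorithm follows Le Cam's one-step principle. It has three stages.

{\it 1) Decode each signal with the nominal matrix.} A column of $Y$ is $y=Ax+e$. Given $x$, the vector $e$ is white Gaussian with variance $\Delta+\eta\|x\|^2/N$. We need an estimate with $\|\tilde x-x\|^2\le C\eta N$ whp. One always exists: minimize $\|y-Ax'\|$ over $\|x'\|_0\le\rho_1N$ and apply (\ref{stable}).

For Gaussian $A$ one can use Bayesian approximate message passing instead, provided that $\alpha>\sup_\sigma m(\sigma^2)/\sigma^2$. By \cite{BM}, its error per entry after $k$ iterations converges to $m(\sigma_k^2)$, where $\sigma_{k+1}^2=(\Delta+\rho\eta+m(\sigma_k^2))/\alpha$. This is $O(\eta)$ after $O(\log(1/\eta))$ iterations, and the whole algorithm is then polynomial.

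We project each $\tilde x$ on the ball of radius $\sqrt N$. We let $\tilde\xi$ be $\tilde X/\sqrt N$ with its singular values clipped at $C_0$. On $\Omega$, neither operation increases the error.

{\it 2) Estimate each support.} Start from $\hat S=\{i:|\tilde x_i|>\eta^{1/3}\}$. While some column satisfies $|A_i^T\Pi_{\hat S}y|>\eta^{5/12}$, add $i$ to $\hat S$. This is orthogonal matching pursuit, and we analyze it in the manner of \cite{SSZ}. If at the end $\sigma_{\min}(A_{\hat S})<1/K$, reset $\hat S$ to the empty set. Call $\hat\cS$ the resulting support for $X$.

{\it 3) Solve a least-squares problem.} Let $(\hat U,\hat X)$ minimize
\begin{equation}
\|Y-Aw-u\tilde\xi\|^2+z\|u\|^2 \label{ls}
\end{equation}
over $u$ and over $w$ supported on $\hat\cS$. This is one Gauss-Newton step for a total least-squares objective, as in \cite{ZLG}. Finally, project $\hat U$ and $\hat X$ on the balls of radii $\sqrt{MN}$ and $\sqrt{NP}$.

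\subsection{Error analysis}
Consider first one signal, with support $S$. The following estimates hold whp. At most $C\eta^{1/3}N$ entries satisfy $0<|x_i|\le2\eta^{1/3}$ or $|\tilde x_i-x_i|>\eta^{1/3}$. So at the start of stage 2,
\[
|\hat S\triangle S|\le C\eta^{1/3}N,\qquad\|x_{S\setminus\hat S}\|^2\le C\eta N,
\]
and hence $\|\Pi_{\hat S}y\|^2\le C\eta N$. Each addition lowers the last quantity by at least $\eta^{5/6}/K^2$. At the end, therefore, $|\hat S\triangle S|\le C\eta^{1/6}N$, and $\sigma_{\min}(A_{\hat S\cup S})\ge1/K$.

The projector $\Gamma=\Pi_{\hat S}-\Pi_{\hat S\cup S}$ has rank $|S\setminus\hat S|\le C\eta^{1/3}N$. The stopping rule gives
\[
\|\Gamma y\|^2\le K^2\|A_{\hat S\cup S}^T\Pi_{\hat S}y\|^2\le C\eta^{7/6}N .
\]
Given $x$, there are at most $\exp(C\eta^{1/7}N)$ sets within distance $C\eta^{1/6}N$ of $S$. A chi-square tail bound and a union bound give $\|\Gamma e\|^2\le C\eta^{8/7}N$. Since $\Gamma Ax=\Pi_{\hat S}Ax$ has norm at least $\|x_{S\setminus\hat S}\|/K$, we obtain $\|x_{S\setminus\hat S}\|^2\le C\eta^{8/7}N$.

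By Markov's inequality these estimates fail for only $o_P(N)$ signals. On $\Omega$, each of them contributes $O(N)$ to the support error and to the squared errors on $X$. Thus, whp,
\begin{equation}
\begin{gathered}
|\hat\cS\triangle\cS|\le C\eta^{1/6}N^2,\qquad\|X_{\cS\setminus\hat\cS}\|^2\le C\eta^{8/7}N^2,\\
\|\tilde\xi-\xi\|^2\le C\eta N .
\end{gathered}\label{supp}
\end{equation}

Let $(U^o,X^o)$ minimize (\ref{ls}) with the true $\xi$ and $\cS$ in place of $\tilde\xi$ and $\hat\cS$. The normal equations give
\[
(U^o-U,\,X^o-X)=\cQ^{-1}\big[J^TZ/\sqrt\Delta-(U/\eta,\,0)\big].
\]
Given $X$, this error is centered Gaussian with covariance exactly $\cQ^{-1}$. The residual $R=Y-AX^o-U^o\xi$ satisfies $R\xi^T=zU^o$ and $(A^TR)_\cS=0$.

By (\ref{coercive}), given $X$ in $\Omega$, the matrices $U^o$, $R$, $A^TR$ and $X^o-X$ are centered Gaussian with covariance at most $C\eta I$. A net argument shows that their operator norms are at most $C\sqrt{\eta N}$ whp. A union bound shows that, whp, every set of $C\eta^{1/6}N^2$ of their entries has sum of squares at most $C\eta^{8/7}N^2$.

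Now evaluate the gradient of (\ref{ls}) at the feasible point $(U^o,X^o_{\hat\cS})$. The residual there is $R+R'$, with $R'=AX^o_{\cS\setminus\hat\cS}+U^o(\xi-\tilde\xi)$. Half the gradient is
\[
\Big(R(\xi-\tilde\xi)^T-R'\tilde\xi^T,\;-(A^TR)_{\hat\cS\setminus\cS}-(A^TR')_{\hat\cS}\Big).
\]
By (\ref{supp}) and the Gaussian bounds, its squared norm is at most $C\eta^{8/7}N^2$. The same bound holds for $\|X^o_{\cS\setminus\hat\cS}\|^2$. The clipping and the reset make (\ref{ls}) strongly convex with a constant modulus, as in (\ref{coercive}). Hence, whp and before the final projection,
\[
\|\hat U-U^o\|^2+\|\hat X-X^o\|^2\le C\eta^{8/7}N^2 .
\]

The two balls contain $U$ and $X$ whp, and the projection makes the exceptional events contribute $o(1)$ to the mean errors. By Lemma~\ref{cavity} and the triangle inequality, these errors exceed $D_A$ and $E_A$ by at most $C\eta^{1/2+4/7}+o(1)$. This completes the proof of Theorem~\ref{th1}.

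\section{Vanishing noise and finite sizes}
It remains to prove the statements of Theorem~\ref{th3} on $D_{\rm G}$ and $E_{\rm G}$. All errors are bounded, so Theorem~\ref{th1} and Lemma~\ref{lower} can be averaged over Gaussian $A$ using Lemma~\ref{invariant}.

\subsection{Arbitrary ratios of the two noises}
The errors $D_{\rm G},E_{\rm G}$ are nondecreasing in $\eta$ and in $\Delta$. So are $D_*,E_*$, by Lemma~\ref{cavity}. Being homogeneous, the latter are also continuous. For (i) it suffices to consider sequences along which $\Delta/\eta$ converges in $[0,\infty]$.

If the limit is finite and positive, we sandwich the errors between those at two nearby fixed ratios and apply Theorem~\ref{th1}. If it is $0$ or $\infty$, we get the upper bounds by increasing the smaller noise until the ratio is a fixed $z$, and then sending $z$ to that limit. When $\Delta/\eta\to\infty$, the lower bounds follow from Lemma~\ref{lower} with $t=\sqrt\Delta$. When $\Delta/\eta\to0$ and $\pi\ge\pi^*$, eq.~(\ref{count}) gives $D_*,E_*=o(\eta)$, so the lower bounds are trivial.

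The remaining case is $\Delta/\eta\to0$ with $\pi<\pi^*$. Here the bilinear term can be much larger than the noise, and a single linearization fails. We show that lowering the noise from $\Delta_1=z\eta$ to $\Delta$ brings almost nothing when $z\le1/2$ is small. The constants below do not depend on $z$ or $\Delta$.

Condition everywhere on $F'$, and let now $\Psi=F^0X/\sqrt N$. Let $Y_\delta$ be the measurements at noise level $\delta$, coupled by successive additions of noise. Let $\Theta$ be $F^0$ or $X$. Let $\Theta'$ be an independent Gaussian observation of $\Theta$ at signal-to-noise ratio $s=z^{1/4}/\eta$. We expand $\mathcal J=I(\Theta';Y_\Delta|Y_{\Delta_1})$ in two ways:
\begin{align*}
\mathcal J&=I(\Theta;\Theta'|Y_{\Delta_1})-I(\Theta;\Theta'|Y_\Delta)\\
&=I(\Psi;Y_\Delta|Y_{\Delta_1})-I(\Psi;Y_\Delta|Y_{\Delta_1},\Theta').
\end{align*}
In a Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the total MMSE \cite{GSV}. Using also $\mmse(\Psi|Y_\delta)\le MP\delta$, we obtain
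\begin{align}
2\mathcal J&\ge s\big[\mmse(\Theta|Y_{\Delta_1},\Theta')-\mmse(\Theta|Y_\Delta)\big], \label{Ja}\\
2\mathcal J&\le\int_\Delta^{\Delta_1}\big[MP\delta-\mmse(\Psi|Y_\delta,\Theta')\big]\frac{{\rm d}\delta}{\delta^2}. \label{Jb}
\end{align}

We linearize at a different scale for each $\delta$. Set $t=\min(\eta/2,\sqrt\delta)$ and $v=\sqrt{\delta t}$, so that $\delta\le v\le t$. Give the decoder a copy of $F^0$ with uncertainty $v$, together with the side information of Lemma~\ref{lower}. This is more informative than $(F',\Theta')$, because $1/v\ge1/\eta+s$ and $(1-t)/t\ge s$.

Apply Lemma~\ref{lower} to the Gaussian model with parameters $(v,\delta)$. Since $t^2\le\delta$, we have $\kappa\le C\sqrt{\delta/t}$. Since $\pi<\pi^*$, eq.~(\ref{count}) gives $D_*\ge cv$, so that its right side is at most $C\delta/v=C\sqrt{\delta/t}$. Inserting (\ref{count}) in $\mathcal E_A$ yields
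\[
\mmse(\Psi|Y_\delta,\Theta')\ge MP\delta\,\big(1-C\sqrt{\delta/t}-o(1)\big).
\]
The loss is integrable at $\delta=0$. By (\ref{Jb}) and Fatou's lemma,
\[
\limsup_N\frac{\mathcal J}{N^2}\le C\!\int_0^{z\eta}\!\Big(\sqrt{\delta/\eta}+\delta^{1/4}\Big)\frac{{\rm d}\delta}\delta\le C(\sqrt z+\eta^{1/4}).
\]
By (\ref{Ja}), the error per entry given $Y_\Delta$ is at least the error given $(Y_{\Delta_1},\Theta')$, minus $Cz^{1/4}\eta+o(\eta)$.

For $\Theta=F^0$, the latter error is $D_{\rm G}$ at $(\eta/(1+z^{1/4}),\Delta_1)$, a fixed ratio. For $\Theta=X$, we bound it by Lemma~\ref{lower} with $t=1/(2s)$, for which $\kappa\le Cz^{1/4}+o(1)$. In each case it is at least the value of $D_*$ or $E_*$ at $(\eta,\Delta_1)$, hence at $(\eta,\Delta)$, minus $Cz^{1/4}\eta+o(\eta)$. Letting $z\to0$ proves (i).

For the lower bound in (ii), fix $\eta$ and $z$. For small $\Delta$, decreasing the uncertainty from $\eta$ to $\Delta/z$ can only lower the errors. Apply (i), and then (\ref{closedD},\ref{closedE}) as $z\to0$.

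\subsection{Finite-size corrections}
The simulations of \cite{KMZ} show corrections of order $\eta/N$ at large $\pi$, and the authors ask whether these can be reduced. Part (iii) shows that an error of this order is unavoidable. It comes from the scale ambiguity, a familiar null direction of the Fisher information in blind problems \cite{CS}.

Condition on $F'$ and $\cS$. Let $f$ be a column of $F^0$, and let $x$ now be the matching {\it row} of $X$, with $k$ nonzero entries. Then $f=\bar f+\sigma h$, where $\bar f$ is known, $h$ is standard Gaussian and $\sigma^2=\eta/(1+\eta)$. The flow $(f,x)\mapsto(e^sf,e^{-s}x)$ leaves the data unchanged. Integration by parts along its orbits gives $\EE\,\dot\varphi=\EE[\varphi\zeta]$, where $\dot\varphi$ is the derivative along the flow and
\[
\zeta=\bar f\cdot h/\sigma+(\|h\|^2-M)-(\|x\|^2-k).
\]
The three terms are uncorrelated. Averaging also over $F'$ and $\cS$ gives $\EE\zeta^2=M/\eta+2M+2\rho P$.

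For any estimator $\hat f$, take $\varphi=\|f\|-\hat f\cdot f/\|f\|$. Its second term is constant on orbits, so $\dot\varphi=\|f\|$. Also $|\varphi|\le\|f-\hat f\|$. By Cauchy-Schwarz,
\[
\EE\|f-\hat f\|^2\ge(\EE\|f\|)^2/\EE\zeta^2,
\]
and $(\EE\|f\|)^2\ge M-1$ by the Gaussian Poincar\'e inequality. The same argument applies to $x$, with $\varphi=0$ when $k=0$. There H\"older's inequality gives $(\EE\|x\|)^2\ge(\EE\|x\|^2)^3/\EE\|x\|^4\ge\rho P-3$. This proves (iii).

For small $\eta$ the floor on $D_{\rm G}$ is close to $\eta/M$. This is exactly the error of a decoder that knows the line spanned by each column of $F^0$ and projects $\sqrt{1+\eta}\,F'$ on these lines.

The floor may also explain why the gap $D_*>D_\RS$ did not show in \cite{KMZ}, where $\Delta\ll\eta$. Below $\pi^*$, both values are $\eta(1-\pi/\pi^*)$ to leading order. Above $\pi^*$, both are $O(\Delta)$ and lie under the floor until $N$ is of order $\eta/\Delta$.

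\section{Perspectives}
At fixed $\eta$ we have proved only that (\ref{closedD},\ref{closedE}) are lower bounds. We expect them to be exact. Our first-order formulas are continuous at $\pi^*$, so in the limit $\Delta\to0$ the jump predicted in \cite{KMZ} can only have size $o(\eta)$. Finding it requires the next order. Finally, it would be useful to have explicit stable matrices with $\chi_A\to0$ and a fast multiplication, since Theorem~\ref{th2} makes them optimal at low noise for every $\pi$ at once.

\end{document}
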